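# *THE COST OF COMPENSATING ADVERTISERS FOR A CHARGE ON ANNOYING ADS*

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pigovian charge for ad annoyance can raise average advertiser profit when enough advertisers compete. But an advertiser who knows something about its own value does not expect to earn the average. We ask how far a platform can improve on the second-price auction without harming itself or such advertisers. We allow every mechanism, including ones that pay losing bidders. Advertisers are risk neutral with i.i.d. types, and annoyance costs are public.

Suppose values and costs are jointly normal and imperfectly correlated, and each advertiser has a private normal signal of its value, however noisy. We find the exact large-market frontier. For a platform that does not reduce its own profit, capturing a fraction β of the Pigovian gain requires imposing losses that total a fraction β of all advertiser profit. A coin flip between the two auctions attains this frontier.

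If costs are bounded, advertisers know their values, and conditional value densities are positive and nonincreasing beyond a common point, then the gain available without losers is exponentially small in the number of advertisers. For two cost levels and known, bounded values satisfying regularity conditions, we find the best mechanism without losers. Neither its scoring rule nor whether it benefits the platform depends on the number of advertisers.

## 1. INTRODUCTION

An annoying ad earns a platform money today and costs it viewers later. The second-price auction (SP) ignores the later cost. Abrams and Schwarz (2008) proposed subtracting it from each bid and adding it to the winner's price. For a single slot, this is the Pigovian second-price auction (PSP). Later work treats such costs under automated bidding (Deng et al. 2023) and when they must be discovered by audit (Parker et al. 2026).

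A platform may still hesitate to adopt PSP, because advertisers who lose by it can leave. Stourm and Bax (2017) addressed this concern. They showed that when adjusted bids are more dispersed than bids in the right tail, enough competition makes PSP better for advertisers as a class. They concluded that the charge is best suited to slots with many bidders.

However, advertisers decide whether to stay one at a time, and each knows something about its own business. The likely winners under SP need not be the likely winners under PSP. Since PSP creates surplus, it is natural to hope that some of that surplus could compensate the losers through rebates, discounts, or a better auction.

This paper shows that, when values have unbounded and decreasing tails, competition defeats this hope. Whatever the platform offers a likely winner for giving up the slot can also be claimed by advertisers with similar ads who would have lost anyway. There is only one slot to improve, and the number of claimants grows with the market.

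Our main result, Theorem 3, measures the effect exactly in the normal model of Stourm and Bax, with an arbitrarily noisy private signal added. In the large-market limit, the best attainable share of the Pigovian gain equals the share of advertiser profit that the platform is willing to let the losers lose. This holds even when advertisers as a class prefer PSP. Theorems 1, 2, and 6 give related bounds for bounded costs, other tails, and advertisers who choose among ads. Theorem 5 shows what can be done instead when there are two cost levels and regular, bounded values: an auction that discriminates against annoying ads only within a window of bids is optimal.

Our requirement that no type lose is the interim Pareto criterion of Holmström and Myerson (1983). The closest impossibility results are those of Rob (1989) and Mailath and Postlewaite (1990), in which consent to a public project becomes unattainable as the population grows. For trade in private goods, large numbers usually remove the inefficiency (Rustichini, Satterthwaite, and Williams 1994). Here the good is private, but each bidder's fallback is its profit in an existing auction. Sallee (2019) shows that Pigovian taxes create losers when burdens are hard to predict from observable traits. We allow arbitrary screening and find the smallest possible losses.

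Our tools are the envelope formula of Myerson (1981) and the virtual values and costs of Myerson and Satterthwaite (1983). Theorem 5 uses multipliers on type-dependent participation constraints, as in Jullien (2000) and Ledyard and Palfrey (2007). Baron et al. (2024) and Kang and Watt (2026) study similar status quo constraints in other settings.

Section 2 defines the mechanisms and outcomes. Section 3 bounds the cost of compensation. Section 4 solves the normal model. Section 5 constructs the best auction without losers. Section 6 treats strategic advertisers, and Section 7 concludes.

## 2. AUCTION MECHANISMS

There are $n\ge2$ risk-neutral advertisers and one slot. Showing advertiser $i$'s ad imposes a publicly known hidden cost $z_i$ on the platform. Its value to the advertiser is $v_i=t_i+e_i$. The advertiser privately knows the *forecast* $t_i$ when it evaluates a mechanism, and it privately learns $e_i$ before bidding. We say values are *known* if $e_i\equiv0$.

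The pairs $(t_i,z_i)$ are i.i.d. The errors $e_i$ are i.i.d. with mean zero and are independent of these pairs. All variables have finite means. Given $z$, the forecast has a density $f_z$ on an interval.

SP shows the ad with the highest positive value and charges the larger of zero and the second-highest value. PSP applies the same rule to $a_i=v_i-z_i$ and adds the winner's hidden cost to the price.

A *mechanism* is any game that shows at most one ad, together with a Bayesian equilibrium with finite expected payments. It may randomize, take several stages, use all the hidden costs, and pay or charge losing bidders. Let $x(t,z)$ be an advertiser's probability of being shown and $U(t,z)$ its expected profit. Participation is voluntary, so $U\ge0$. We average these functions over advertisers if the mechanism is asymmetric. Averaging preserves total gains and can only understate losses.

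Write $x^0,U^0$ for the same functions under SP. Let $D=U-U^0$, with positive and negative parts $D_+$ and $D_-$. Table 1 lists the outcomes we compare.

**Table 1: Outcomes**

| Notation | Definition |
|---|---|
| $A=nE\,U^0$ | total advertiser profit under SP |
| $R=nE\,D$ | net gain to advertisers |
| $L=nE\,D_-$ | total loss of the advertisers who lose |
| $W$ | increase over SP in expected $v-z$ of the shown ad |
| $\Pi=W-R$ | gain to the platform |
| $G$ | the value of $W$ under PSP, which is the largest possible |
| $T$ | total variation distance between the laws of the shown ad's cost under the mechanism and under SP |

An empty slot has zero value and cost, and it counts as a separate outcome in $T$. Thus $T$ is the fraction of impressions moved between kinds of ads.

A mechanism is *self-financing* if $\Pi\ge0$. It is *loser-free* if, in addition, $U\ge U^0$ for every type.

We use two basic facts. First, an advertiser with forecast $t'$ can follow the strategy of forecast $t$ and earn $U(t,z)+(t'-t)x(t,z)$. Ruling out gains from imitation in both directions gives

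$$U(t',z)-U(t,z)=\int_t^{t'}x(s,z)\,ds. \tag{1}$$

Second, SP maximizes the value of the shown ad. So

$$W\le\text{the reduction in expected hidden cost.} \tag{2}$$

In particular, viewers benefit whenever $W>0$.

As an example, take two advertisers with known values uniform on $[2,3]$. Independently of value, each ad has cost 0 or 2 with equal probability. Subtract $1/2$ from annoying bids when ranking, charge the winner the lowest bid in $[2,3]$ that would have won, and pay every annoying advertiser $3/16$. No type loses, and $W=1/3$, $R=11/48$, $\Pi=5/48$. Section 5 shows that this is best for the platform. It also shows that if the annoying ad's cost is 1 instead of 2, the platform cannot gain without creating losers, for any $n$.

## 3. THE COST OF COMPENSATION

Suppose a mechanism takes impressions away from ads with cost $z$. To keep high-forecast owners of these ads whole, it must offer more profit for less exposure. Owners with low forecasts can take the same offer. The first lemma counts what they receive.

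Fix $z$ and write $f=f_z$. Suppose $f$ is positive and nonincreasing on $[t_0,\infty)$, and take it right-continuous. For $r>t_0$, let $\mu=-df$ on $(r,\infty)$, and define

$$K=\frac{\Pr(t_0\le t\le r\mid z)}{f(r)}\ge r-t_0,\qquad X=\int xf\,dt,\qquad X^0_r=\int_r^\infty x^0f\,dt,$$

$$Y=\int_{-\infty}^r x(t)\big[f(t)-f(r)1\{t\ge t_0\}\big]dt\ \ge0.$$

**Lemma 1.** *Every mechanism satisfies*

$$\frac{E[D_+\mid z]}{K}\ \ge\ X^0_r-X+\int D\,d\mu+Y. \tag{3}$$

*Proof.* By (1), $D$ is Lipschitz with $D'=x-x^0$ almost everywhere. Since $\mu(t,\infty)=f(t)$ for $t\ge r$, Fubini's theorem gives, for $s\in[t_0,r]$,

$$\int D\,d\mu=f(r)D(s)+f(r)\int_s^r(x-x^0)\,dt+\int_r^\infty(x-x^0)f\,dt .$$

The middle term is at most $f(r)\int_{t_0}^r x\,dt=\int_{-\infty}^r xf\,dt-Y$. Hence $f(r)D(s)$ is at least the right side of (3). Average over $s\in[t_0,r]$ with weights proportional to $f(s)$. □

Now let $t_0$ and $r$ depend on $z$. Let $K$ be a lower bound for the constants above, and let $S$ be the probability that SP does not show an ad whose forecast exceeds $r(z)$. When $r$ is constant we write $S(r)$.

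**Lemma 2.** *If each $f_z$ is positive and nonincreasing on $[t_0(z),\infty)$, then every mechanism satisfies*

$$T\le S+\frac{R+L}{K}+nE\int D_-\,d\mu_z. \tag{4}$$

*Proof.* Total variation distance is the total probability lost by outcomes that become less likely. The empty slot and forecasts below $r(z)$ together have probability $S$ under SP. So $T\le S+nE(X_r^0-X)_+$. By (3),

$$(X_r^0-X)_+\le E[D_+\mid z]/K+\int D_-\,d\mu_z.$$

Finally, $nE\,D_+=R+L$. □

In a large market SP's winner comes from the far tail, so we can make $K$ large while keeping $S$ small. Then only the last term of (4) remains, and that term measures losses.

**Theorem 1.** *Suppose zero and all hidden costs lie in an interval of length $\Delta>0$, and every $f_z$ is positive and nonincreasing on $[t_0,\infty)$ for a common $t_0\ge0$. For every $n$, every loser-free mechanism satisfies*

$$T\le2S(t_0+2\Delta),\qquad W\le2\Delta\,S(t_0+2\Delta).$$

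*If values are known and have cdf $F$, then $S(t_0+2\Delta)=F(t_0+2\Delta)^n$.*

*Proof.* We have $L=0$, and (2) gives $R\le W\le\Delta T$. Take $r=t_0+2\Delta$, so that $K\ge2\Delta$. Then (4) gives $T\le S(r)+T/2$. □

The theorem allows positive, negative, or nonmonotone association between value and annoyance, and it allows heavy tails. The gain being forgone need not be small. For example, with normal values and independent bounded costs, $G$ tends to $Ez-\operatorname{ess\,inf}z$.

One might hope that tolerating a few losers would restore most of the gain. The next theorem, proved in Appendix A, shows that losses must be proportional to the change made.

**Theorem 2.** *Suppose values are known, and hidden costs are bounded and independent of values. Suppose the value density $f$ is positive and differentiable on a right half-line, with $-f'(1-F)/f^2\to1$ at infinity. Then, uniformly over self-financing mechanisms,*

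$$T\le L/A+o(1)\qquad(n\to\infty).$$

The tail condition is the usual von Mises condition. It holds for normal, lognormal, exponential, and gamma values. In such markets, moving a tenth of the impressions to different kinds of ads asymptotically costs the losers at least a tenth of all advertiser profit.

## 4. THE EFFECTIVENESS-NUISANCE TRADEOFF

Stourm and Bax model the tradeoff by $z=\theta cv+(1-\theta)y$, with $v$ and $y$ independent and normal. For $\theta<1$, the pair $(v,z)$ is nondegenerate bivariate normal. Suppose an advertiser observes $z$ and a signal equal to $v$ plus independent normal noise, and let $t$ be its conditional expectation of $v$. Then $(t,z)$ is nondegenerate bivariate normal, and $e$ is an independent normal variable, possibly zero. We call any such specification the *normal model*. Let $\sigma_v,\sigma_z,\sigma_a$ denote standard deviations.

### 4.1 The frontier between gains and losses

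**Theorem 3.** *In the normal model, $G$ grows in proportion to $\sqrt{\ln n}$. For every $\beta\in[0,1]$,*

$$\lim_{n\to\infty}\ \sup\{W/G:\ \Pi\ge0,\ L\le\beta A\}=\beta,$$

*where the supremum is over all mechanisms. The limit is attained by running PSP with probability $\beta$ and SP otherwise.*

*Proof.* Let $b=\sqrt{2\ln n}$ and $V=(v-Ev)/\sigma_v$. Write $t=m(z)+\tau u$, where $m$ is affine, $\tau>0$, and $u$ is standard normal and independent of $z$. Put

$$\gamma=\operatorname{Cov}(u,V)=\tau/\sigma_v,\qquad\zeta=\operatorname{Cov}(z,V).$$

The maximum of $n$ standard normals, divided by $b$, tends to one in every $L^p$. The residuals $u-\gamma V$ and $z-\zeta V$ are independent of $V$, so selecting the highest value does not change their law. Hence the highest-value advertiser has

$$v=\sigma_vb+o(b),\qquad u=\gamma b+o(b),\qquad z=\zeta b+o(b), \tag{5}$$

with errors measured in $L^p$. Also $\max_i(a_i)_+=\sigma_ab+o(b)$. Therefore

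$$G=[\sigma_a-(\sigma_v-\zeta)]\,b+o(b).$$

The bracket is positive, because $\sigma_v-\zeta=\operatorname{Cov}(a,V)<\sigma_a$ by nondegeneracy. By (8) in Appendix A and Mills' ratio, $A\sim\sigma_v/b$. Likewise, total advertiser profit under PSP is asymptotic to $\sigma_a/b$.

*The coin flip.* It gives $U\ge(1-\beta)U^0$, so $L\le\beta A$. It has $W=\beta G$ and $R=\beta\cdot O(1/b)$, so it is self-financing for large $n$.

*Losses bound reallocation.* Take any self-financing mechanism and fix $\varepsilon>0$. Apply (4) with $t_0(z)=m(z)$ and $r(z)=m(z)+\tau\gamma b/2$. By (5), $S\to0$. The constant $K$ is of order $n^{\gamma^2/4}$, while $R+L\le G+A=O(b)$. So the first two terms of (4) vanish.

Since $d\mu_z=(u/\tau)f_z\,dt$, the last term equals $nE[D_-\,u/\tau;\ u>\gamma b/2]$. The region $u\le(1+\varepsilon)\gamma b$ contributes at most

$$(1+\varepsilon)\,bL/\sigma_v=(1+\varepsilon+o(1))\,L/A.$$

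On the remaining region use $D_-\le U^0$. Its contribution is at most the expectation, under SP, of the winner's profit times the winner's $u/\tau$, on the event that the winner has $u>(1+\varepsilon)\gamma b$. Normal tail bounds give this event probability $O(n^{-c})$ for some $c>0$. The product has $L^2$ norm $O(b^2)$, so the contribution vanishes by the Cauchy–Schwarz inequality. Since $L\le A$ and $\varepsilon$ is arbitrary,

$$T\le L/A+o(1). \tag{6}$$

*Reallocation bounds gains.* By (5), SP shows an ad with $z\ge(\zeta-\varepsilon)b$ with probability tending to one. So the mechanism does so with probability $p\ge1-T-o(1)$. On that event its surplus is at most $\max_iv_i-(\zeta-\varepsilon)b$. Otherwise its surplus is at most $\max_i(a_i)_+$. Its expected surplus is therefore at most

$$p(\sigma_v-\zeta+\varepsilon)b+(1-p)\sigma_ab+o(b).$$

Subtracting SP's surplus gives $W\le TG+\varepsilon b+o(b)$. All error terms are uniform over mechanisms. Combine this with (6) and let $\varepsilon\to0$. □

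Applied to PSP itself, the proof shows that $L/A\to1$. This is true even when $\sigma_a>\sigma_v$, the case in which Stourm and Bax show that advertisers gain as a class. Almost all of the old profit disappears, and the new profit goes to other advertisers.

The obstacle is private information. If advertisers knew only $z$, payments totaling at most $A\to0$ would compensate everyone, out of a gain $G\to\infty$. With any fixed informative signal, the loser-free share of that gain tends to zero.

### 4.2 The role of the tradeoff

With known values we can say how fast the loser-free gain itself vanishes. Appendix B proves the following.

**Theorem 4.** *In the normal model with known values, suppose $v$ and $z$ have correlation $\rho\in(0,1)$. The supremum of $W$ over loser-free mechanisms is*

$$n^{\,1-1/\rho^2+o(1)}.$$

A stronger correlation slows the decay. When annoyance predicts value, an extremely annoying ad identifies its owner as a likely winner. The platform can then compensate that advertiser without paying many others.

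## 5. THE BEST AUCTION WITHOUT LOSERS

We now solve the problem exactly, for every $n$, when there are two kinds of ads. Quiet ads have cost 0, annoying ads have cost $\Delta>0$, and both occur with positive probability. Values are known and lie in $[v_-,v_+]$, with $v_-\ge\Delta$, so every ad is worth showing.

Let $f_0,f_1$ be the value densities for quiet and annoying ads, with cdfs $F_0,F_1$ and pooled cdf $F$. Assume the densities are positive, continuously differentiable, and log-concave. Assume $f_1/f_0$ is nondecreasing, which expresses the tradeoff. Define

$$k(v)=\frac{F_1(v)}{f_1(v)}+\frac{1-F_0(v)}{f_0(v)}.$$

This is the rent created by buying an impression back from an annoying advertiser with value $v$ and reselling it to a quiet one with the same value. Assume $k$ is first nonincreasing and then nondecreasing, where either part may be empty. This is automatic if $f_0=f_1=f$, since then $k=1/f$.

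Take $\kappa\in(0,1]$ with $\kappa\min k\le\Delta$. The *window* is the interval $[\ell,h]=\{v:\kappa k(v)\le\Delta\}$. Let

$$\varphi(v)=v-\kappa\frac{1-F_0(v)}{f_0(v)},\qquad\chi(v)=v-\Delta+\kappa\frac{F_1(v)}{f_1(v)}.$$

The *window auction* scores bids as in Table 2. The highest score wins and pays its threshold bid in $[v_-,v_+]$. Every annoying advertiser also receives the fixed payment $\int_\ell^h(x^0-x_1)\,dv$, where $x_1(v)$ is its probability of winning this auction.

**Table 2: Scores**

| Bid | Below the window | In the window | Above the window |
|---|---|---|---|
| Quiet, $\psi_0$ | $\chi$ | $\varphi$ | $\varphi$ |
| Annoying, $\psi_1$ | $\chi$ | $\chi$ | $\varphi$ |

**Theorem 5.** *Under the assumptions of this section, for every $n\ge2$:*

*(a) The window auction is truthful in dominant strategies and has $U\ge U^0$. It maximizes $\Pi+(1-\kappa)R$ among all mechanisms with $U\ge U^0$.*

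*(b) A loser-free mechanism with $\Pi>0$ exists if and only if $\Delta>\min k$. In that case the window auction with $\kappa=1$ maximizes $\Pi$ among loser-free mechanisms, and the maximum is at most $\Delta F(h)^n$.*

Appendix C gives the proof. When value and annoyance are independent, the condition in (b) is

$$\Delta\cdot\max f>1.$$

The number of advertisers does not appear, so additional competition never makes an impossible reform possible in this model. If the window ends below $v_+$, competition pushes the winning bid above it and the platform's gain vanishes.

If the window contains the top of the support, gains can persist. In the example of Section 2, formula (9) in Appendix C shows that $\Pi\to1/2$ as $n\to\infty$. So the unbounded tail in Theorem 1 cannot simply be dropped.

## 6. STRATEGIC ADVERTISERS

A platform might try to avoid displacing anyone by paying the winner to switch to a more pleasant ad. But advertisers who can switch cheaply will bid more in anticipation of the payment, which harms those who cannot.

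Give each advertiser a main ad with value $v$ and $J$ alternatives with values $v-d_1,\dots,v-d_J$. The advertiser privately knows $d\in(0,\infty)^J$ along with $t$. This vector has a density $g$ and is independent of all other variables. Now $z=(z_0,\dots,z_J)$ lists the public costs of all the advertiser's ads, and it may be correlated with $t$. Under SP everyone submits the main ad (Stourm and Bax 2017, Lemma 1). A mechanism may select any ad of any advertiser, or a lottery over ads.

**Theorem 6.** *Suppose zero and all hidden costs lie in an interval of length $\Delta>0$. Suppose that, for some $\lambda>0$ and $t_0$, every $e^{\lambda t}f_z(t)$ is positive and nonincreasing on $[t_0,\infty)$. Suppose also that $S(r)\to0$ for each fixed $r$, which is automatic with known values.*

*(a) Uniformly over loser-free mechanisms, both $W$ and the probability of showing an alternative ad tend to zero as $n\to\infty$.*

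*(b) Suppose further that $J=1$ and $(z_0,z_1)=(\Delta,0)$. Let values be known and either exponential or normal conditioned to be positive. Let $g$ have bounded variation and be bounded away from zero near zero. Then the supremum of $W$ over loser-free mechanisms is $n^{-1+o(1)}$.*

Appendix D gives the proof. The rate in (b) is attained by a price difference of order $1/n$ between the two ads, together with a small payment to everyone. The Pigovian price difference would be $\Delta$.

## 7. CONCLUSION

Competition can make a charge for annoyance attractive to the average advertiser while making it prohibitively expensive to protect each one. In the normal model, no self-financing system of rebates or discounts asymptotically improves on phasing in PSP at random. A platform that wants a fixed share of the gain must accept a matching share of losses. With two cost levels and regular, bounded values, a platform that insists on having no losers should use the window auction.

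Two questions remain. The first is to find the exact optimum for finite $n$ with many cost levels or with ad choice. The second is to model where the losers go. We have measured their losses, but whether their departure hurts the platform depends on competition between platforms and on entry by the advertisers who gain.

## APPENDIX A: Proof of Theorem 2

Let $H=(1-F)/f$. The hypothesis says that $H'\to0$ and $-f'/f\sim1/H$. Choose $t_0\ge0$ so that $f'<0$ and $|H'|\le1/2$ on $[t_0,\infty)$.

Put $\eta(q)=H(F^{-1}(1-q))$ for $q\le1-F(t_0)$. Then $d\ln\eta/d\ln q=-H'\to0$ as $q\to0$. It follows that $\eta(1/n)=n^{o(1)}$. It also follows that $\eta(y/n)/\eta(1/n)$ tends to one locally uniformly in $y>0$, and is at most $\max(y^{1/2},y^{-1/2})$ where defined.

Substitute $1-F=y/n$, so that $|dt|=\eta(y/n)\,dy/y$. The range $[0,t_0]$ contributes an exponentially small amount, and dominated convergence gives

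$$U^0\big(F^{-1}(1-\delta/n)\big)=\int_0^{F^{-1}(1-\delta/n)}F^{n-1}dt\ \sim\ \eta(1/n)\int_\delta^\infty\frac{e^{-y}}{y}\,dy, \tag{7}$$

$$A=n\int_0^\infty F^{n-1}(1-F)\,dt\ \sim\ \eta(1/n). \tag{8}$$

Fix $0<\delta<M$. Define $r<r'$ by $1-F(r)=M/n$ and $1-F(r')=\delta/n$, and apply (4) at $r$. We have $S\to e^{-M}$. The constant $K$ is of order $1/f(r)=n^{1+o(1)}$. Since costs are bounded, $R+L\le W+A\le n^{o(1)}$. So the second term of (4) vanishes.

On $[r,r']$ we have $-f'/f=(1+o(1))/A$ uniformly. This interval contributes at most $(1+o(1))L/A$ to the last term of (4). Since $D_-\le U^0$, the rest contributes at most

$$n\int_{r'}^\infty U^0d\mu=nf(r')U^0(r')+n\int_{r'}^\infty x^0f\,dt\le\delta\int_\delta^\infty\frac{e^{-y}}y\,dy+\delta+o(1),$$

using (7) and $nf(r')=\delta/\eta(\delta/n)$. Let $n\to\infty$, then $\delta\to0$ and $M\to\infty$. □

## APPENDIX B: Proof of Theorem 4

Use the notation of Theorem 3, and let $Z=(z-Ez)/\sigma_z$. Then $V=\rho Z+\sqrt{1-\rho^2}\,u$ and $\zeta=\rho\sigma_z$.

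*Upper bound.* Take $t_0(z)=m(z)$ and $r(z)=m(z)+\tau\sqrt b$. Then $K$ is of order $e^{b/2}$. For fixed $\varepsilon\in(0,1)$ and large $n$,

$$S\le\Pr\big(\max_iV_i\le(1-\varepsilon)b\big)+n\Pr\big(\rho Z>(1-\varepsilon)b-\sqrt b\big).$$

The first term is at most $\exp(-n^\varepsilon)$. The second is $n^{1-(1-\varepsilon)^2/\rho^2+o(1)}$. Hence $S\le n^{1-1/\rho^2+o(1)}$.

Choose a constant $M$ with $2nE[|z|;|z|>Mb]\le n^{-1/\rho^2}$ for large $n$. Truncating costs in (2) and then applying (4) with $L=0$ and $R\le W$ gives

$$W\le2MbT+n^{-1/\rho^2}\le2Mb\,(S+W/K)+n^{-1/\rho^2}.$$

Since $b/K\to0$, the upper bound follows.

*Lower bound.* Let $v_n=Ev+\sigma_vb$ and $r=v_n+1$. Flag an advertiser if $m(z)\in[v_n,r]$. This has probability $p=n^{-1/\rho^2+o(1)}$, so $np\to0$. Flagged ads have $z=\sigma_zb/\rho+O(1)$.

Discard flagged bids below $r$ and run SP on the rest, charging a flagged winner at least $r$. Pay each flagged advertiser $U^0(r)=E(r-P)_+$, where $P$ is the larger of zero and the highest rival value. This payment is $o(b)$.

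The auction is truthful, and no type loses. Unflagged advertisers face fewer rivals. A flagged advertiser with $v\le r$ receives $U^0(r)\ge U^0(v)$. One with $v>r$ earns at least $(v-P)_+-(r-P)_+$ in the auction, and the payment covers the expected difference.

It remains to compare $W$ and $R$. The fixed payments total $o(npb)$ in expectation. If no one is flagged, nothing changes. Given any set of flagged advertisers, all values and costs have normal tail bounds about centers of size $O(b)$, so their largest absolute value has mean $O(b)$. Thus the event that two or more are flagged contributes $O((np)^2b)=o(npb)$ to the changes in surplus and auction profits.

Exactly one advertiser is flagged with probability $(1+o(1))np$. The others are then an i.i.d. sample conditioned on an event of probability $1-o(1)$. So their two highest values are $\sigma_vb+o(b)$, and the highest has cost $\rho\sigma_zb+o(b)$, with errors in $L^1$. The flagged value is also $\sigma_vb+o(b)$. Expected auction profits are therefore $o(b)$.

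The highest unflagged value is below $v_n$ with probability tending to one, since $n\Pr(V>b)\to0$. The flagged value lies in $(v_n,r)$ with probability bounded away from zero. So the winner changes with probability bounded away from zero. When it does, surplus rises by

$$\sigma_z(1/\rho-\rho)\,b+o(b).$$

Hence $W\ge c\,npb$ for some $c>0$, while $R=o(npb)$. The mechanism is loser-free for large $n$ and attains the stated rate. □

## APPENDIX C: Proof of Theorem 5

*The auction has $U\ge U^0$.* Log-concavity makes $F_1/f_1$ nondecreasing and $(1-F_0)/f_0$ nonincreasing (Bagnoli and Bergstrom 2005). So $\varphi$ and $\chi$ are strictly increasing. Their difference $\varphi-\chi=\Delta-\kappa k$ vanishes at any endpoint of the window other than $\ell=v_-$ or $h=v_+$. Hence both scores are continuous and strictly increasing, and threshold prices make the auction truthful. Also $\psi_0\ge\psi_1\ge v_--\Delta\ge0$, with $\psi_0=\psi_1$ outside the window.

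A quiet advertiser beats every rival with a lower value. An annoying advertiser loses to every rival with a higher value. For a value outside the window, both statements apply to both kinds. So $x_0\ge x^0\ge x_1$, with equality outside the window. Including the fixed payment, (1) gives

$$D_0(v)=\int_{v_-}^v(x_0-x^0)\ge0,\qquad D_1(v)=\int_v^{v_+}(x^0-x_1)\ge0.$$

Moreover, $D_0=0$ on $[v_-,\ell]$ and $D_1=0$ on $[h,v_+]$.

*Multipliers.* Let $\delta=\Delta/\kappa$. Set

$$\Lambda_0=\begin{cases}1-f_0(k-\delta)&v<\ell\\1&v\ge\ell,\end{cases}\qquad\Lambda_1=\begin{cases}0&v\le h\\f_1(k-\delta)&v>h.\end{cases}$$

Substitution shows that $\psi_j=v-j\Delta+\kappa(F_j-\Lambda_j)/f_j$ for $j=0,1$.

We check that both functions are nondecreasing. Let $s_j=f_j'/f_j$, so that $s_0\le s_1$. Then

$$k'=-s_1\frac{F_1}{f_1}-s_0\frac{1-F_0}{f_0},\qquad\text{so}\qquad-s_1k\le k'\le-s_0k.$$

Below the window, $k'\le0$ and $k\ge\delta$, and $\Lambda_0'=-f_0[s_0(k-\delta)+k']$. If $s_0\le0$, both terms in the bracket are nonpositive. If $s_0>0$, the bracket is at most $-s_0\delta$.

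Above the window, $k'\ge0$ and $k\ge\delta$, and $\Lambda_1'=f_1[s_1(k-\delta)+k']$. If $s_1\ge0$, both terms are nonnegative. If $s_1<0$, the bracket is at least $-s_1\delta$.

If $\ell>v_-$, then $\Lambda_0(v_-)=\delta f_0(v_-)\ge0$. If $h<v_+$, then $\Lambda_1(v_+)=1-\delta f_1(v_+)\le1$. Allowing atoms at $v_-$ and $v_+$, the two functions therefore define probability measures supported on $[v_-,\ell]$ and $[h,v_+]$, respectively.

*Optimality.* For any mechanism, integration by parts gives

$$\int D_jf_j\,dv=\int D_j\,d\Lambda_j+\int(\Lambda_j-F_j)(x_j-x^0)\,dv.$$

Let $p_j$ be the probability of kind $j$. Since $W=n\sum_jp_j\int(v-j\Delta)(x_j-x^0)f_j\,dv$, we obtain

$$W-\kappa R=E[\text{score of shown ad}]-E[\text{score of SP's winner}]-\kappa n\sum_jp_j\int D_j\,d\Lambda_j, \tag{9}$$

where an empty slot scores zero. If $U\ge U^0$, the last sum is nonnegative. The window auction makes it zero and maximizes the first term. Since $W-\kappa R=\Pi+(1-\kappa)R$, this proves (a).

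For (b), suppose $\Delta\le\min k$ and take $\kappa=\Delta/\min k$. Then $\psi_0=\psi_1$ everywhere, so SP maximizes the score. Every mechanism with $U\ge U^0$ has $\Pi\le W-\kappa R\le0$.

If $\Delta>\min k$, take $\kappa=1$. Then $\psi_0>\psi_1$ on an open interval. With positive probability, SP's winner is an annoying advertiser in that interval and is outscored by a quiet runner-up. So (9) is positive. The highest score exceeds that of SP's winner by at most $\Delta$, and only when the highest value lies in the window. This gives the bound $\Delta F(h)^n$. □

## APPENDIX D: Proof of Theorem 6

*Part (a).* Let $x$ be the probability that any of an advertiser's ads is shown. Equation (1) and Lemmas 1 and 2 hold with $(z,d)$ in place of $z$. Let $T$ now compare the laws of the winner's $(z,d)$.

For $r>t_0$, let $K(r)\ge r-t_0$ be the infimum over $z$ of the constant in Lemma 1. Put $\varepsilon(r)=S(r)+R/K(r)$ and $c=(\ln2)/\lambda$. Lemma 2 gives $T\le\varepsilon(r)$.

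The tail assumption gives $d\mu\ge\lambda f\,dt$. It also gives $f(r)\le f(t)/2$ for $t_0\le t\le r-c$, so $Y\ge\frac12\int_{t\le r-c}xf\,dt$. Take expectations in (3), multiply by $n$, and use $D\ge0$, $nEX\le1$, and $nEX_r^0=1-S(r)$:

$$\lambda\,nE[D;\,t>r]+\tfrac12\Pr(\text{the winner has }t\le r-c)\le\varepsilon(r).$$

Apply this at both $r$ and $r+c$. With $\varepsilon=\max\{\varepsilon(r),\varepsilon(r+c)\}$,

$$T\le\varepsilon,\qquad nE[D;\,t>r]\le\varepsilon/\lambda,\qquad\Pr(\text{the winner has }t\le r)\le2\varepsilon. \tag{10}$$

Let $y_j(t,z,d)$ be the probability that the advertiser's alternative $j$ is shown. Fix $\eta\in(0,1]$, and let $d^j$ be $d$ with $\eta$ subtracted from coordinate $j$. Extend $g$ by zero to $\mathbb R^J$. If $g(d)$ and $g(d^j)$ are positive, type $d^j$ can imitate type $d$. Since $U^0$ does not depend on $d$,

$$D(t,z,d^j)\ge D(t,z,d)+\eta\,y_j(t,z,d)\ge\eta\,y_j(t,z,d). \tag{11}$$

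Split $g(d)$ into $\min\{g(d),g(d^j)\}$ and $(g(d)-g(d^j))_+$. By (11), a change of variables, and (10), the first part contributes at most $\varepsilon/(\lambda\eta)$ to $nE[y_j;\,t>r]$.

Write the second part as $w(d)g(d)$, with $0\le w\le1$. Because $d$ is independent of SP's outcome, it contributes at most

$$nE[xw]\le nE[x^0w]+T\le\omega(\eta)+\varepsilon,\qquad\text{where }\ \omega(\eta)=\max_j\int\big(g(d)-g(d^j)\big)_+\,\mathrm dd.$$

Translation is continuous in $L^1$, so $\omega(\eta)\to0$ as $\eta\to0$.

Let $Q$ be the probability that an alternative is shown. Summing over $j$ and using (2),

$$Q\le2\varepsilon+J\Big(\frac{\varepsilon}{\lambda\eta}+\omega(\eta)+\varepsilon\Big),\qquad W\le\Delta(T+Q). \tag{12}$$

Since $R\le W\le\Delta$, we have $\varepsilon\le S(r+c)+\Delta/(r-t_0)$. Let $n\to\infty$, then $r\to\infty$, then $\eta\to0$.

*Part (b), upper bound.* Bounded variation gives $\omega(\eta)=O(\eta)$. Choose $r$ with $1-F(r+c)=3\ln n/n$. Then $S(r+c)\le n^{-3}$. For either value distribution, $K=\min\{K(r),K(r+c)\}=n^{1+o(1)}$. By (12), for a constant $C$,

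$$W\le C\Big(\frac{n^{-3}+W/K}{\eta}+\eta\Big).$$

Taking $\eta=2C/K$ gives $W\le n^{-3}K+4C^2/K=n^{-1+o(1)}$.

*Part (b), lower bound.* Run a second-price auction that gives the winner a discount $s\le1/n$ for showing its alternative. Each advertiser bids $v+(s-d)_+$, and a winner switches if $d<s$.

An advertiser's expected loss is at most the expected increase in its highest rival's bid. Only rivals within $s$ of the highest rival value can cause an increase. Their expected number is at most $1+ns\sup f=O(1)$. Each raises its bid by $E(s-d)_+=O(s^2)$ on average, independently of values. So a payment of $C's^2$ to every advertiser ensures $U\ge U^0$.

If the highest-value advertiser has $d<s$, the winning bid exceeds the highest value, so the winner switches. This has probability at least $c's$ for some $c'>0$. The price before the discount does not fall, and each switch saves the platform $\Delta-s$. Hence

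$$\Pi\ge(\Delta-s)c's-C'ns^2.$$

Taking $s$ to be a small constant times $1/n$ gives $W\ge\Pi\ge c''/n$ for some $c''>0$. □
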